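\documentclass{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\FIXPd}{\ensuremath{\mathrm{FIXP}_d}}

\title{Every nonempty refinement of three-player\\ trembling hand perfection is \FIXPd-hard \\ (note)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For every solution concept that assigns to each three-player game in strategic form a nonempty set of trembling hand perfect equilibria, telling whether a given pure Nash equilibrium is a solution is hard for \FIXPd, the decision version of FIXP. This is tight: a problem has a polynomial time many-one reduction to the verification of every such concept if and only if it belongs to \FIXPd.
\end{abstract}

\section{Introduction}

Nash equilibria always exist and are easy to recognize. Trembling hand perfect equilibria always exist too \cite{Selten}, but Miltersen \cite{Miltersen} showed that recognizing them is NP-hard for three players, and suggested that this may count against the concept. We ask whether the defect can be repaired by refining further. Is there {\em any} solution concept that always exists, guarantees perfection, and is easy to verify?

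Call $R$ a {\em selection} if it assigns to each three-player game $G$ in strategic form a nonempty set $R(G)$ of perfect equilibria. Nothing else is required. The proper equilibria \cite{Myerson} form a selection, and so do the members of stable sets \cite{KM}. To {\em verify} $R$ is to decide whether $\sigma \in R(G)$, given a game $G$ with integer payoffs and a profile $\sigma$ with rational probabilities. Reductions are polynomial time and many-one unless we say otherwise. Our answer is:

\begin{theorem}\label{thm:hard}
Every selection is \FIXPd-hard to verify, even when the given profile is a pure Nash equilibrium.
\end{theorem}

The class \FIXPd\ of Etessami and Yannakakis \cite{EY}, defined below, consists of decision problems about Brouwer fixed points of algebraic circuits. Thus a polynomial time test for a single selection, however contrived, would solve PosSLP and the square-root sum problem in polynomial time, and would decide whether the value of a discounted or simple stochastic game exceeds a given number. By binary search, it would also compute any desired number of bits of the equilibrium of a three-player game that has only one.

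No larger class can take the place of \FIXPd, even if the reduction may depend on the selection:

\begin{theorem}\label{thm:tight}
A language, or a promise problem, reduces to the verification of every selection if and only if it belongs to \FIXPd.
\end{theorem}

So, unless $\mathrm{NP} \subseteq \FIXPd$, some selection is not NP-hard to verify. Our construction also gives a lower bound that needs no complexity assumption. With two players and $n$ strategies each, perfection of a pure equilibrium is a question of linear feasibility, and is decided by the signs of determinants of degree $O(n)$ in the payoffs. Callejas, Govindan and Pahl \cite{CGP} ask what a quantifier-free description of perfection looks like in general. With the payoffs as variables, it must have exponential degree, and refining does not help:

\begin{theorem}\label{thm:degree}
Let $R$ be a selection, let $m \geq 1$, and fix a pure profile $\mu$ for three players with $6m+18$ strategies each. The set of real payoff tables $G$ with $\mu \in R(G)$ is not a finite Boolean combination of sign conditions on polynomials of degree less than $2^m$.
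\end{theorem}

Under one standard axiom, checking a solution is at least as hard as {\em finding} a two-player Nash equilibrium. Suppose that the payoffs of a set $J$ of players of $G$ do not depend on the choices of the others, so that the members of $J$, numbered in increasing order, play a game $G_J$ of their own. The {\em small worlds} axiom (after Mertens \cite{Mertens}) asks that $R(G_J)$ then be the projection of $R(G)$ to $J$.

\begin{theorem}\label{thm:ppad}
Let $R$ assign a nonempty set of perfect equilibria to each game with at most six players, and let it satisfy the small worlds axiom. Verifying $R$ on pure Nash equilibria of four-player games is PPAD-hard under polynomial time Turing reductions.
\end{theorem}

The earlier hardness results for verification concern particular concepts. Hansen, Miltersen and S{\o}rensen \cite{HMS} proved NP-hardness and square-root sum hardness for perfection, properness and several extensive form refinements. Hansen \cite{Hansen} proved $\exists\mathbb{R}$-completeness, and Hansen and Lund \cite{HL} proved that properness is NP-complete for two players. Such results do not pass to subsets. In the games of \cite{Miltersen}, for instance, two players are indifferent, so one gets an easily recognized perfect equilibrium by letting them mix uniformly while the remaining player replies optimally. Hardness of {\em search} does pass to subsets, and approximating a perfect equilibrium is as hard as approximating a Nash equilibrium \cite{EHMS}. But hard search is compatible with easy verification, as Nash equilibrium itself shows.

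We therefore need games that leave a selection no choice. From any three-player game $H$ we build a game with a unique, pure Nash equilibrium, in which the relative frequencies of the mistakes in {\em every} sequence witnessing perfection approach the equilibria of $H$. The difficulty is that perfection, unlike properness, imposes no optimality condition on mistakes. Adding one more strategy gives a game whose Nash equilibria form an explicitly known cube, of which exactly one vertex is perfect. Which vertex it is depends on the equilibria of $H$.

We leave open whether Theorem~\ref{thm:ppad} holds without the axiom. Also, the selections in the proof of Theorem~\ref{thm:tight} come from diagonalization, and we have no natural example of a selection that avoids NP-hardness.

\section{Proof of Theorem \ref{thm:hard}}\label{sec:main}

We use the following characterization \cite[Theorem 2.2.5]{vanDamme}. A profile $\sigma$ is perfect if and only if it has a {\em witness}, that is, a sequence of fully mixed profiles $\sigma_k \rightarrow \sigma$ such that $\sigma$ is a best reply to every $\sigma_k$.

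A {\em circuit} has gates $+,-,\times,\max,\min$ and rational constants. A promise problem is in \FIXPd\ if from each instance one can compute in polynomial time a nonempty convex polytope $P$ given by rational inequalities, a circuit $C$ mapping $P$ to itself, and a rational $r$, with the following property. For YES-instances all fixed points $\xi$ of $C$ in $P$ have $\xi_1 > r$, and for NO-instances all have $\xi_1 \leq r$. We reduce from the next problem, in which $H$ is a three-player game with rational payoffs and $\ell$ is a rational linear form in the probabilities of Player 1.

\vspace*{0.2cm}

\noindent
SIGN:
\begin{enumerate}
\item YES-instances: Pairs $(H,\ell)$ such that $\ell(x) > 0$ for all Nash equilibria $x$ of $H$.
\item NO-instances: Pairs $(H,\ell)$ such that $\ell(x) < 0$ for all Nash equilibria $x$ of $H$.
\end{enumerate}

To see that SIGN is \FIXPd-hard we need a standard fact, used in a similar way in \cite{EHMS}.

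\begin{claim}\label{cl:small}
There is a constant $c$ with the following property. Let $\Phi(\delta)$ be a universally quantified formula over the reals, of length $N$, whose atoms are sign conditions on rational polynomials of degree at most two. If $\Phi(\delta)$ holds for all sufficiently small $\delta > 0$, then it holds for $\delta = 2^{-2^m}$ whenever $m \geq N^c$.
\end{claim}

Indeed, by quantifier elimination \cite[Theorem 14.16]{BPR}, $\Phi$ is equivalent to a Boolean combination of sign conditions on nonzero integer polynomials in $\delta$ whose coefficients have $2^{O(N)}$ bits. By Cauchy's bound, their positive roots are at least $2^{-2^{O(N)}}$, and the truth value of $\Phi$ is constant between $0$ and this bound. This proves the claim. Observe that a circuit computes $2^{-2^m}$ by $m$ squarings.

Now let $(P,C,r)$ come from an instance of a problem in \FIXPd. Let $\Phi(\delta)$ say, using one variable per gate, that all fixed points have $\xi_1 > r+\delta$. For a YES-instance this holds for small $\delta$, by compactness. Take $\delta$ from Claim~\ref{cl:small}, with $m$ polynomial, and consider the circuit
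\[ (\xi,u) \mapsto \bigl(C(\xi),\ \max(-1,\min(1,\xi_1-r-\delta))\bigr) \]
on $P \times [-1,1]$. Its fixed points all have $u>0$ for a YES-instance and $u<0$ for a NO-instance. By the FIXP-completeness of three-player Nash equilibrium \cite{EY}, we can compute in polynomial time a three-player game $H$, a pure strategy $s$ and rationals $\alpha,\beta$ such that for every equilibrium $x$ of $H$, the number $\alpha x_s + \beta$ is the $u$-coordinate of a fixed point. We may assume that $s$ belongs to Player 1. His probabilities sum to one, so $\alpha x_s+\beta$ can be written as a linear form $\ell$ in them. Hence SIGN is \FIXPd-hard.

\paragraph{Cyclic games.}
We first give a way of forcing three players to behave alike. It is modeled on the known $2 \times 2 \times 2$ games without quasi-strict equilibria \cite[Figure 3.4.1]{vanDamme}.

Let $V$ and $O$ be disjoint nonempty finite sets of {\em active} and {\em outside} strategies. For each $a \in V \cup O$, let $f_a(p)$ be a polynomial of degree at most two in $p \in \mathbb{R}^V$, and let $L \geq 1$ bound the sum of the absolute values of the coefficients of each $f_a$. Obtain $F_a(p,q)$ from $f_a(p)$ by replacing each linear monomial $p_u$ by $(p_u+q_u)/2$ and each quadratic monomial $p_up_v$ by $(p_uq_v+p_vq_u)/2$. Then $F_a$ is affine in each argument, and $F_a(p,p)=f_a(p)$.

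In the {\em cyclic game} of these polynomials, each player $i \in \mathbb{Z}/3\mathbb{Z}$ has the strategy set $V \cup O$. Let $p^i \in \mathbb{R}^V$ list the probabilities of his active strategies, and put $M = 17|V|L$. His payoff for playing $a$ is
\[
\begin{array}{ll}
F_a(p^{i-1},p^{i+1}) + M\,(p^{i-1}_a - p^{i+1}_a) & \mbox{if } a \in V,\\[3pt]
F_a(p^{i-1},p^{i+1}) & \mbox{if } a \in O.
\end{array}
\]
These expressions are affine in the strategy of each opponent. They are therefore the expected payoffs of the table obtained by evaluating them at pure strategies. We write $\varphi^i = \max_{a \in O} F_a(p^{i-1},p^{i+1})$.

\begin{claim}\label{cl:cyclic}
In every Nash equilibrium of a cyclic game, $p^1=p^2=p^3$. If $p$ is this common vector, every strategy in use maximizes $f_a(p)$ over $a \in V \cup O$.
\end{claim}

To prove this, put $g^i_a = F_a(p^{i-1},p^{i+1})-\varphi^i$ for $a \in V$. Also put $d^i = p^{i-1}-p^i$ and $\Delta = \max_i \|d^i\|_\infty$. Note that $p^{i-1}-p^{i+1} = -d^{i-1}$. The equilibrium payoff of Player $i$ is at most $\varphi^i + p^i \cdot (g^i - Md^{i-1})$. By using the probabilities $p^{i-1}$ on $V$ and putting the rest on a best outside strategy, he would get $\varphi^i + p^{i-1} \cdot (g^i - Md^{i-1})$. Hence
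\[ d^i \cdot (g^i - M d^{i-1}) \leq 0. \]
As $d^1+d^2+d^3=0$, we have $-\sum_i d^i \cdot d^{i-1} = \frac12 \sum_i \|d^i\|_2^2$. Summing the three inequalities gives
\[ \frac{M}{2}\Delta^2 \ \leq\ \frac{M}{2} \sum_i \|d^i\|_2^2 \ \leq\ -\sum_i d^i \cdot g^i \ =\ d^2 \cdot (g^1-g^2) + d^3 \cdot (g^1-g^3). \]
If all arguments of $F_a$ move by at most $\Delta$ within $[0,1]$, its value moves by at most $2L\Delta$. So $\|g^1-g^i\|_\infty \leq 4L\Delta$, and the right hand side is at most $8|V|L\Delta^2$. By the choice of $M$, we get $\Delta=0$. The payoff for playing $a$ is then $f_a(p)$, and the claim follows.

\paragraph{Hiding a game in the trembles.}
Let $H$ be a three-player game with disjoint strategy sets $S_1,S_2,S_3$. Let $S$ be their union and $n=|S|$. By a decreasing affine map, turn the payoffs into costs in $[0,\frac12]$, and let $\kappa(a;b,b')$ be the cost of playing $a$ when the opponents play $b$ and $b'$. For $y \in \mathbb{R}^S$ put $Y_i = \sum_{a \in S_i} y_a$ and $Y=Y_1+Y_2+Y_3$. For $a \in S_i$, with $j$ and $j'$ the other two players, define the quadratic form
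\[ c_a(y) = Y^2 + Y_i^2 + \sum_{b \in S_j} \sum_{b' \in S_{j'}} \kappa(a;b,b')\, y_b\, y_{b'}. \]
For $y \geq 0$ we have
\begin{equation}\label{eq:bounds}
Y^2 \leq c_a(y) \leq 2Y^2 .
\end{equation}
The next claim is a variant of the usual complementarity formulation of Nash equilibrium \cite{Wilson}.

\begin{claim}\label{cl:compl}
Let $t>0$ and $y \geq 0$. Suppose that $c_a(y) \geq t^2$ for all $a \in S$, with equality whenever $y_a>0$. Then $Y_1,Y_2,Y_3>0$, and $x_a = y_a/Y_i$ for $a \in S_i$ defines a Nash equilibrium $x$ of $H$.
\end{claim}

Indeed, $y \neq 0$. Let $Y_i$ be the largest of the three sums. Some $a \in S_i$ has $y_a>0$, so $t^2 \geq Y^2+Y_i^2$. If $Y_j=0$, then every $b \in S_j$ has $c_b(y) \leq Y^2+\frac12 Y_i^2 < t^2$, which is impossible. So $x$ is well defined. For each player, $c_a(y)$ is one strictly increasing affine function of the expected cost of his strategy $a$ against $x$. Thus $x$ uses only strategies of least cost.

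We now define two cyclic games with $2n+4$ active strategies. We name each active strategy after the variable for its probability, so that
\[ p = \bigl((y_a)_{a \in S},\ (z_a)_{a \in S},\ w,\ t_1,t_2,t_3\bigr). \]
With the abbreviation $t=t_1+t_2+t_3$, the polynomials are
\begin{align*}
f_{y_a} &= t^2 - c_a(y), & f_{t_1} &= \textstyle\sum_{a \in S} y_a z_a, & f_{\bot} &= wt,\\
f_{z_a} &= c_a(y) - t^2 - t z_a, & f_{t_2} &= \textstyle\sum_{a \in S} z_a^2 - n t^2, & f_{\top} &= wt + w\,\ell(y),\\
f_{w} &= t^2 - w, & f_{t_3} &= w - t^2. & &
\end{align*}
The game $G_0$ has $O=\{\bot\}$ and does not involve $\ell$. The game $G_\ell$ has $O=\{\bot,\top\}$.

Informally, $t$ sets the scale, as in Dantzig's reduction of linear programs to games \cite{Dantzig}, and $z$ measures the slack in the inequalities of Claim~\ref{cl:compl}. The strategies $w$ and $t_3$ keep $w$ close to $t^2$, so $\bot$ earns a bonus of order $t^3$. We shall see that this bonus rules out every equilibrium using an active strategy, while it is too small to affect the quadratic inequalities that trembles must satisfy in the limit.

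\begin{claim}\label{cl:nash}
In both $G_0$ and $G_\ell$, the Nash equilibria are exactly the profiles that use only outside strategies.
\end{claim}

Against such a profile every strategy earns $0$, so it is an equilibrium. Conversely, suppose that the common vector $p$ of some equilibrium is nonzero. Let $\nu$ be the largest of the values $f_a(p)$, $a \in V \cup O$. Then $\nu \geq f_\bot \geq 0$, and by Claim~\ref{cl:cyclic} every strategy in use earns $\nu$.

Suppose first that $t=0$. If $y_a>0$, then $f_{y_a}<0$ by (\ref{eq:bounds}). If $w>0$, then $f_w<0$. So $y=0$ and $w=0$, and some $z_a$ is positive. This gives $\nu = f_{z_a} = 0$. But $f_{t_2}>0$, a contradiction.

Suppose next that $t>0$. Then $\nu>0$, since $f_\bot>0$ if $w>0$, and $f_w>0$ if $w=0$. Consequently,
\[ y_a>0 \ \Rightarrow\ c_a(y)<t^2, \qquad\quad z_a>0 \ \Rightarrow\ 0 < tz_a < c_a(y)-t^2, \qquad\quad w<t^2. \]
The two implications show that $y_az_a=0$ for all $a$, so $f_{t_1}=0$. The first implication and (\ref{eq:bounds}) give $Y \leq t$, and hence $c_a(y) \leq 2t^2$ for all $a$. The second then gives $z_a<t$ for all $a$, so $f_{t_2}<0$. Finally, $f_{t_3}<0$. Thus none of $t_1,t_2,t_3$ earns $\nu$, contradicting $t>0$. This proves the claim.

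\begin{claim}\label{cl:witness}
In both $G_0$ and $G_\ell$, every witness for a perfect equilibrium has a subsequence with the following property. With $\varepsilon = \max_i \|p^i\|_\infty$, the three vectors $p^i/\varepsilon$ converge to a common limit whose coordinates $y$ and $t$ satisfy the hypotheses of Claim~\ref{cl:compl}.
\end{claim}

We suppress the index of the sequence; the implied constants below depend only on the game. By Claim~\ref{cl:nash}, the equilibrium uses only outside strategies. So $\varepsilon \rightarrow 0$, and each player has an outside strategy that is a best reply to the witness. Therefore
\begin{equation}\label{eq:br}
F_a(p^{i-1},p^{i+1}) + M\,(p^{i-1}_a-p^{i+1}_a) \leq \varphi^i \qquad \mbox{for all $i$ and all $a \in V$}.
\end{equation}
The terms with $M$ cancel when we sum over the players:
\begin{equation}\label{eq:sum}
\sum_i F_a(p^{i-1},p^{i+1}) \leq \sum_i \varphi^i \qquad \mbox{for all $a \in V$}.
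\end{equation}
Let $W = p^1_w+p^2_w+p^3_w$. Both $f_\bot$ and $f_\top$ are $w$ times a linear form, so $|\varphi^i| = O(\varepsilon W)$, which is $O(\varepsilon^2)$. Taking $a=t_3$ in (\ref{eq:sum}) gives $W = O(\varepsilon^2)$, and so in fact $|\varphi^i| = O(\varepsilon^3)$.

The polynomials have no constant terms, and $w$ is their only linear monomial. So $|F_a(p^{i-1},p^{i+1})| = O(\varepsilon^2)$ for all $a$. By (\ref{eq:br}), the three differences $p^{i-1}_a-p^{i+1}_a$ are bounded above by $O(\varepsilon^2)$. They sum to zero, so their absolute values are $O(\varepsilon^2)$ as well. Hence, along a subsequence, the vectors $p^i/\varepsilon$ have a common limit $p=(y,z,w,t_1,t_2,t_3) \geq 0$, with $\|p\|_\infty=1$ and $w=0$.

The polynomials $f_{y_a}$, $f_{z_a}$, $f_{t_1}$ and $f_{t_2}$ are homogeneous of degree two. Dividing (\ref{eq:sum}) by $3\varepsilon^2$ and passing to the limit shows that they are all nonpositive at $p$. That is,
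\[ t^2 \leq c_a(y) \leq t^2+tz_a \quad (a \in S), \qquad\quad \sum_a y_az_a = 0, \qquad\quad \sum_a z_a^2 \leq nt^2. \]
If $t$ were $0$, these relations and (\ref{eq:bounds}) would give $z=0$ and $y=0$, so $p=0$. Thus $t>0$. Also, $y_a>0$ implies $z_a=0$ and then $c_a(y)=t^2$. This proves the claim.

\paragraph{The reduction.}
Let $\sigma$ be any perfect equilibrium of $G_\ell$. Take a subsequence of a witness as in Claim~\ref{cl:witness}, and let $x$ be the equilibrium of $H$ that it yields. Viewing $\ell$ as a linear form in $p$, we have $\ell(p^i)/\varepsilon \rightarrow Y_1 \ell(x)$ for each $i$, where $Y_1>0$. The advantage of $\top$ over $\bot$ for Player $i$ is
\[ \tfrac12 \bigl( p^{i-1}_w\, \ell(p^{i+1}) + p^{i+1}_w\, \ell(p^{i-1}) \bigr). \]
The witness is fully mixed, so if $\ell(x) \neq 0$, this advantage eventually has the sign of $\ell(x)$.

For a YES-instance of SIGN, $\bot$ is therefore eventually not a best reply for any player, and Claim~\ref{cl:nash} leaves only $\sigma=(\top,\top,\top)$. For a NO-instance, we get $\sigma=(\bot,\bot,\bot)$ in the same way. A selection must pick a nonempty set of perfect equilibria, so every selection $R$ satisfies
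\begin{equation}\label{eq:forced}
R(G_\ell) = \begin{cases} \{(\top,\top,\top)\} & \mbox{if $\ell>0$ on all equilibria of $H$,}\\ \{(\bot,\bot,\bot)\} & \mbox{if $\ell<0$ on all equilibria of $H$.}\end{cases}
\end{equation}
The table of $G_\ell$ is computable in polynomial time and can be scaled to have integer entries, and $(\top,\top,\top)$ is always a Nash equilibrium. Mapping $(H,\ell)$ to this game and this profile reduces SIGN to the verification of $R$. \qed

\section{Proofs of Theorems \ref{thm:tight}, \ref{thm:degree} and \ref{thm:ppad}}

\paragraph{Proof of Theorem \ref{thm:tight}.}
One direction is Theorem~\ref{thm:hard}. For the other, consider the instances of verification on which all selections agree.

\vspace*{0.2cm}

\noindent
FORCED:
\begin{enumerate}
\item YES-instances: Pairs $(G,\sigma)$ such that $\sigma$ is the only perfect equilibrium of $G$.
\item NO-instances: Pairs $(G,\sigma)$ such that $\sigma$ is not a perfect equilibrium of $G$.
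\end{enumerate}

We first show that FORCED is in \FIXPd, by the ``virtual infinitesimal'' method of \cite{EHMS}. A fully mixed profile is {\em $\eta$-perfect} if every strategy with probability above $\eta$ is a best reply. The perfect equilibria are the limit points of $\eta$-perfect profiles as $\eta \rightarrow 0$ \cite{Myerson}. By \cite[Theorem 2]{EHMS}, one can construct from $G$ in polynomial time a circuit $C_\eta(x)$, with $\eta$ as an extra input, with the following property. If $\eta$ is positive and $1/\eta$ exceeds the total number of pure strategies, then $C_\eta$ maps the polytope of profiles to itself and all its fixed points are $\eta$-perfect.

Let $\Phi_1(\delta)$ say that every $\delta$-perfect $x$ has $\|x-\sigma\|_2^2>\delta$. For a NO-instance, this holds for all small $\delta$. Fix $\delta=2^{-2^m}$ according to Claim~\ref{cl:small}. Let $\Phi_2(\eta)$ say that every $\eta$-perfect $x$ has $\|x-\sigma\|_2^2<\delta$, where $\delta$ is defined inside the formula by $m$ squarings. For a YES-instance, this holds for all small $\eta$, by compactness. Fix $\eta=2^{-2^{m'}}$ according to Claim~\ref{cl:small}, with $\eta \leq \delta$ and $\eta$ small enough for $C_\eta$. Both $m$ and $m'$ can be taken polynomial in the size of the instance. The circuit
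\[ (u,x) \mapsto \bigl(\delta-\|x-\sigma\|_2^2,\ C_\eta(x)\bigr) \]
maps the product of $[-6,1]$ and the polytope of profiles to itself. At a fixed point, $x$ is $\eta$-perfect and hence also $\delta$-perfect. So $u>0$ for a YES-instance and $u<0$ for a NO-instance, as required.

Now let $\Pi$ be a promise problem outside \FIXPd. We construct a selection $R$ to whose verification $\Pi$ does not reduce. List all polynomial time maps $h_1,h_2,\ldots$ from strings to pairs $(G,\sigma)$. Before stage $e$, we have defined $R$ on a finite set $\mathcal{F}$ of games, each time as a singleton. At stage $e$ we look for a YES- or NO-instance $I$ of $\Pi$, with $h_e(I)=(G,\sigma)$, for which one of the following holds:
\begin{enumerate}
\item $G \in \mathcal{F}$, and $h_e$ errs on $I$ as a reduction to the verification of $R$.
\item $G \notin \mathcal{F}$, and $G$ has a perfect equilibrium $\sigma'$ such that setting $R(G)=\{\sigma'\}$ makes $h_e$ err on $I$.
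\end{enumerate}
In the second case we make this assignment.

Suppose there were no such $I$. Whenever $G \notin \mathcal{F}$, every perfect equilibrium of $G$ would equal $\sigma$ if $I$ is a YES-instance, and none would if $I$ is a NO-instance. Whenever $G \in \mathcal{F}$, the answer for $I$ could be found by looking up $(G,\sigma)$ in a fixed finite list. So $\Pi$ would reduce to FORCED and belong to \FIXPd, a contradiction. Hence every stage succeeds. On the games never treated, let $R$ select all perfect equilibria. Then no $h_e$ reduces $\Pi$ to the verification of $R$. \qed

\paragraph{Proof of Theorem \ref{thm:degree}.}
We combine (\ref{eq:forced}), whose proof is valid for real payoffs, with the repeated squaring argument of Cucker \cite{Cucker}. For $0<b<\frac12$, let $H_b$ be the cyclic game with $V=\{0,\ldots,m\}$, with one outside strategy whose polynomial is $0$, and with
\[ f_0 = b-p_0, \qquad\quad f_j = p_{j-1}^2-p_j \quad (1 \leq j \leq m). \]
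Let $p$ be the common vector of an equilibrium, given by Claim~\ref{cl:cyclic}. If $p_j>0$, then $f_j \geq 0$, so $p_j \leq b^{2^j}$ for all $j$ by induction. These bounds sum to less than one, so the outside strategy is in use. Then $f_j \leq 0$ for all $j$, and a second induction gives $p_j=b^{2^j}$.

For $0<r<\frac12$, let $\ell$ be the linear form that equals $x_m-r$ on the mixed strategies $x$ of Player 1, and let $G(b,r)$ be the game $G_\ell$ built from $H_b$. Here $n=3(m+2)$, so each player has $2n+6=6m+18$ strategies. We label them so that $\mu=(\top,\top,\top)$. The constants $L$ and the conversion of payoffs to costs can be chosen independently of $b$ and $r$. The payoff table of $G(b,r)$ is then an affine function of $(b,r)$. By (\ref{eq:forced}), $\mu$ is selected when $r<b^{2^m}$ and is not selected when $r>b^{2^m}$.

Suppose that a description of degree less than $2^m$ exists. Restrict its polynomials to the tables $G(b,r)$, and replace by its truth value each condition whose polynomial becomes identically zero. The description is not constant near any point $(b,b^{2^m})$, so at each such point one of the remaining polynomials vanishes. Hence some nonzero $q(b,r)$ of degree less than $2^m$ has $q(b,b^{2^m})=0$ for infinitely many $b$, and so identically. This is impossible, since the substitution $r=b^{2^m}$ sends distinct monomials of $q$ to distinct powers of $b$. \qed

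\paragraph{Proof of Theorem \ref{thm:ppad}.}
It is PPAD-hard to find an $\eta$-approximate equilibrium of a two-player game with integer payoffs, for $\eta$ given in binary \cite{CDT}. The standard lexicographic perturbation adds $\eta^j$ to a player's payoff for his $j$th strategy, and makes the game nondegenerate for a sufficiently small $\eta$ of polynomial length. So it suffices to find an exact equilibrium of a nondegenerate two-player game $H$. We view $H$ as a three-player game in which Player 3 has a single strategy, and we let $S_1=\{1,\ldots,d\}$.

By nondegeneracy and Cramer's rule, we can compute an integer $Q$ such that in each equilibrium $x$ the probabilities $x_1,\ldots,x_d$ are fractions with a common denominator at most $Q$. Put
\[ K=5Q^2, \qquad\quad \theta(x)=\sum_{j=1}^d K^{-j}x_j. \]
It is enough to find a number $\tilde\theta$ within $K^{-d-1}$ of $\theta(x)$ for some equilibrium $x$. Indeed, $K^j(\tilde\theta-\sum_{i<j}K^{-i}x_i)$ is then within $2/K<1/(2Q^2)$ of $x_j$, so continued fractions recover $x_1,\ldots,x_d$ in turn. A matching strategy for Player 2 is found by linear programming.

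Let $N$ be the least integer with $2^N>QK^{d+1}$. We only use intervals $(\alpha,\beta)$ whose endpoints are odd multiples of $2^{-N-1}$. No such endpoint equals $\theta(x)$ for an equilibrium $x$, since $\theta(x)$ has denominator at most $QK^d$. An {\em observer} for $(\alpha,\beta)$ is a player added to $G_0$ who affects nobody else's payoff. He has the strategies {\em low}, {\em in} and {\em high}, with payoffs
\[ \alpha Y_1-\theta(y), \qquad 0, \qquad \theta(y)-\beta Y_1, \]
evaluated at the $y$-coordinates of $p^1$.

Consider a perfect equilibrium of $G_0$ with some observers added. A witness for it restricts to a witness in $G_0$. By Claim~\ref{cl:witness}, there is an equilibrium $x$ of $H$ such that, along a subsequence and after positive scaling, each observer's three payoffs converge to $\alpha-\theta(x)$, $0$ and $\theta(x)-\beta$. So each observer plays {\em in} with probability one if his interval contains $\theta(x)$, and with probability zero otherwise.

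Call an interval {\em good} if $R$ selects the pure Nash equilibrium $(\bot,\bot,\bot,\mbox{\em in})$ in the game consisting of $G_0$ and one observer for that interval. This can be tested with one query, and a good interval contains $\theta(x)$ for some equilibrium $x$. The interval $(-2^{-N-1},1-2^{-N-1})$ contains all the values $\theta(x)$. By Claim~\ref{cl:nash} and the previous paragraph, its game has no other perfect equilibrium, so it is good.

Suppose that an interval obtained from this one by fewer than $N$ bisections is good. Add to $G_0$ three observers, one for the interval and one for each half. By the small worlds axiom, $R$ selects a profile of this six-player game in which the first observer plays {\em in}. This profile is perfect, so one of the other two observers plays {\em in} with probability one. Applying the axiom to $G_0$ and that observer shows that his half is good. Thus $N$ bisections lead to a good interval of length $2^{-N}<K^{-d-1}$, and its midpoint serves as $\tilde\theta$. \qed

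\end{document}
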